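# Shortest Transformations between Markov Equivalent Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Markov equivalent maximal ancestral graphs (MAGs) without undirected edges can be transformed into each other, within their equivalence class, by changing one edge mark at a time. It has been conjectured that only the marks on which they differ need to be changed. This paper refutes the conjecture and determines how long a transformation must be. If the graphs differ in $d$ marks, then $d^2$ changes always suffice, and $\Omega(d^2)$ changes can be necessary. A transformation within a factor $\min(n,d)$ of the shortest, where $n$ is the number of nodes, can be found in polynomial time, while a factor $n^{1-\epsilon}$ or $d^{1-\epsilon}$ is NP-hard to achieve.

## 1 Introduction

Directed acyclic graphs (DAGs) are a common language for conditional independence, but DAG models are not closed under marginalization. Maximal ancestral graphs (MAGs) [Richardson and Spirtes, 2002] describe the independences that remain when some variables are hidden. We consider models without selection variables, so throughout this paper a MAG has only directed ($\to$) and bi-directed ($\leftrightarrow$) edges.

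MAGs that describe the same independences are *Markov equivalent*. Local operations that preserve equivalence let us move within an equivalence class, and they are used to prove properties of its members and to enumerate them [Wienöbst *et al.*, 2023]. For DAGs the cost of such a move is known exactly. [Chickering, 1995] showed that two equivalent DAGs are connected by a sequence that reverses each differing edge once and touches no other edge.

For MAGs, [Tian, 2005] and [Zhang and Spirtes, 2005] determined when a single edge can be replaced without losing equivalence. The latter paper also proved that any two equivalent MAGs are connected by steps that add or remove one arrowhead. Its construction can change an edge up to four times and gives no bound in terms of the difference between the two graphs. Both papers conjectured an analogue of Chickering's theorem. [Tian, 2005, Conjecture 1] states that some edge on which two distinct equivalent MAGs differ can always be replaced. Zhang and Spirtes made the stronger conjecture that MAGs differing in $d$ marks are connected by $d$ steps.

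In this paper we show that both conjectures are false, and we prove the statement that takes their place. There is always a transformation that changes each differing mark once, preserves every common tail, and changes no edge more than twice. The only other edges it touches are common bi-directed edges whose endpoints are linked by differing edges. Its length is at most $d^2$, which is optimal up to a constant factor.

We also show that this transformation is essentially the best approximation to a shortest one that can be computed in polynomial time, unless P = NP. The closest hardness result that we know of is [Wang and Zhou, 2026], which concerns the existence of an equivalent MAG with prescribed marks. In our problem both MAGs are given, a transformation always exists, and only its length is in question.

Section 2 gives an example of the obstruction. Section 3 collects notation and the known theorems that we use. Section 4 states the results, and the Appendix contains their proofs.

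## 2 Detours in a Transformation

Fix $m\ge2$. Take four sets $\mathbf A,\mathbf A',\mathbf C,\mathbf C'$ of $m$ nodes each, and six further nodes $P,\bar P,Q,\bar Q,B,\bar B$. An edge written with a set as an endpoint stands for one such edge for each member of the set. We define two graphs $M_m$ and $M'_m$. Both contain

$$P\to B\leftarrow Q,\qquad \bar P\to\bar B\leftarrow\bar Q,\qquad \mathbf A\leftrightarrow\mathbf C,\qquad \mathbf A'\leftrightarrow\mathbf C',$$

$$\mathbf A'\cup\{Q,\bar Q\}\to\mathbf C,\qquad \mathbf A\cup\{P,\bar P\}\to\mathbf C',$$

and a bi-directed edge between any two nodes of $\mathbf C$ and between any two nodes of $\mathbf C'$. Table 1 lists their remaining edges.

| $M_m$ | $M'_m$ |
|---|---|
| $\mathbf A\to P$, $\ \mathbf A\leftrightarrow\bar P$ | $\mathbf A\leftrightarrow P$, $\ \mathbf A\to\bar P$ |
| $\mathbf A'\leftrightarrow Q$, $\ \mathbf A'\to\bar Q$ | $\mathbf A'\to Q$, $\ \mathbf A'\leftrightarrow\bar Q$ |
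| $\{P,B\}\leftrightarrow\mathbf C$, $\ \{\bar P,\bar B\}\to\mathbf C$ | $\{P,B\}\to\mathbf C$, $\ \{\bar P,\bar B\}\leftrightarrow\mathbf C$ |
| $\{Q,B\}\to\mathbf C'$, $\ \{\bar Q,\bar B\}\leftrightarrow\mathbf C'$ | $\{Q,B\}\leftrightarrow\mathbf C'$, $\ \{\bar Q,\bar B\}\to\mathbf C'$ |

Table 1: The $12m$ edges on which $M_m$ and $M'_m$ differ.

We will show that these graphs are Markov equivalent MAGs. In an equivalent MAG that keeps their common edges, each statement in the following cycle forces the next:

$$\mathbf A\to P,\quad B\leftrightarrow\mathbf C,\quad B\to\mathbf C',\quad \mathbf A'\leftrightarrow Q,\quad \mathbf A'\to\bar Q,\quad \bar B\leftrightarrow\mathbf C',\quad \bar B\to\mathbf C,\quad \mathbf A\leftrightarrow\bar P,\quad \mathbf A\to P.$$

So none of these edges can be the first to change. To get from $M_m$ to $M'_m$ one has to alter, and later restore, all $m^2$ edges between $\mathbf A$ and $\mathbf C$ or all $m^2$ edges between $\mathbf A'$ and $\mathbf C'$. Theorem 6 makes this precise.

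## 3 Notation, Definitions, and Theorems

Graphs have at most one edge between two nodes. Each edge has a *mark* at either end, which is a tail or an arrowhead. We call $X$ a *parent* of $Y$, and $Y$ a *child* of $X$, if $X\to Y$, and we call them *spouses* if $X\leftrightarrow Y$. We write $Pa$, $Sp$ and $An$ for parents, spouses and ancestors; a node is its own ancestor. A *clique* is a set of pairwise adjacent nodes. A *district* is a connected component of the graph formed by all nodes and the bi-directed edges. A *topological order* puts parents before their children.

An internal node of a path is a *collider* if both path edges have an arrowhead at it. A *collider path* is a path all of whose internal nodes are colliders; this includes a single edge. A path $(X,V,Y)$ is *unshielded* if $X$ and $Y$ are not adjacent. An *inducing path* is a collider path on which each internal node is an ancestor of an endpoint.

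**Definition 1 (MAG)** *A graph is* ancestral *if it has no directed cycle and no node is an ancestor of one of its spouses. A set $\mathbf Z$ not containing $X,Y$* m-separates *them if every path between them has a non-collider in $\mathbf Z$ or a collider outside $An(\mathbf Z)$. A* MAG *is an ancestral graph in which any two non-adjacent nodes are m-separated by some set. MAGs with the same nodes and the same m-separations are* Markov equivalent.

We often use the following consequence: if $X$ is an ancestor of an adjacent node $Y$ in a MAG, then their edge is $X\to Y$.

**Theorem 1** *[Richardson and Spirtes, 2002] The following hold in an ancestral graph.*

1. *The graph is a MAG if and only if every inducing path has adjacent endpoints.*
2. *Let $\mathbf T=An(\{X,Y\}\cup\mathbf Z)$, and form an undirected graph on $\mathbf T$ by joining two nodes when a collider path inside $\mathbf T$ connects them. Then $\mathbf Z$ m-separates $X$ and $Y$ if and only if it separates them in this undirected graph.*

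**Definition 2 (discriminating path)** *A path $(X,Q_1,\ldots,Q_k,V,Y)$ with $k\ge1$ is* discriminating for $V$ *if $X$ and $Y$ are not adjacent and each $Q_i$ is both a collider on the path and a parent of $Y$.*

**Theorem 2** *[Spirtes and Richardson, 1996] Two MAGs are Markov equivalent exactly when their adjacencies agree, their unshielded colliders agree, and on every path that is discriminating for a node in both graphs, that node is a collider in both or in neither.*

The next definition and theorem restate Definition 7 and Theorems 3 and 4 of [Tian, 2005]. See also [Zhang and Spirtes, 2005, Lemmas 1 and 2].

**Definition 3 (blanketed edge)** *An edge $X\to Y$ or $X\leftrightarrow Y$ of a MAG is* blanketed against $X$ *if*

1. *no directed path from $X$ to $Y$ has more than one edge,*
2. *$Pa(X)\subseteq Pa(Y)$, and*
3. *every spouse $Z\ne Y$ of $X$ lies in $Pa(Y)\cup Sp(Y)$, and no discriminating path for $X$ ends in $(Z,X,Y)$ for such a $Z$.*

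Condition 1 is automatic for a bi-directed edge.

**Theorem 3** *[Tian, 2005] Let $M$ be a MAG.*

1. *Changing the mark at $X$ on an edge $X\to Y$ or $X\leftrightarrow Y$ gives a MAG equivalent to $M$ if and only if the edge is blanketed against $X$.*
2. *Reversing $X\to Y$ gives a MAG equivalent to $M$ if and only if $Pa(Y)=Pa(X)\cup\{X\}$ and $Sp(Y)=Sp(X)$.*

For equivalent MAGs $M$ and $M'$, let $\Delta$ be the set of adjacent pairs whose edges differ, and let $d$ be the number of marks that differ. Thus $|\Delta|\le d$. We write $n$ for the number of nodes and $e$ for the number of edges.

**Definition 4 (transformation)** *A* transformation *from $M$ to $M'$ is a sequence of Markov equivalent MAGs, starting at $M$ and ending at $M'$, in which each step changes one mark. The least possible number of steps is $\mathrm{dist}(M,M')$. A transformation with exactly $d$ steps is* direct.

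## 4 Shortest Transformations between Markov Equivalent MAGs

We first extend the reversal rule in Theorem 3 from an edge to a clique of any size.

**Definition 5 (screened clique)** *A clique $\mathbf S$ is* screened *if all its nodes have the same parents outside $\mathbf S$ and the same spouses outside $\mathbf S$.*

The directed edges inside a clique of a MAG form a strict partial order. Conversely, given a strict partial order $O$ on a clique $\mathbf S$ of $M$, let $M_O$ be obtained from $M$ by putting $X\to Y$ for $(X,Y)\in O$ and making all other edges inside $\mathbf S$ bi-directed.

**Theorem 4** *Let $\mathbf S$ be a clique in a MAG $M$. Every $M_O$ is a MAG equivalent to $M$ if and only if $\mathbf S$ is screened. In that case there is a direct transformation from $M$ to each $M_O$.*

Now let $M$ and $M'$ be Markov equivalent MAGs. Form the directed graph that contains every directed edge of $M$ and every directed edge of $M'$. We call it the *pooled graph*; it may have cycles. Write $X\preceq Y$ if $X$ is an ancestor of $Y$ in the pooled graph, and $X\prec Y$ if $X\preceq Y$ but not $Y\preceq X$.

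**Definition 6 (bypassed edge)** *An edge $X\leftrightarrow Y$ is* bypassed *if it occurs in both $M$ and $M'$, and $X\prec Y$ or $Y\prec X$.*

Our main theorem says that detours can be confined to bypassed edges, and that these edges are few.

**Theorem 5** *Let $M$ and $M'$ be Markov equivalent MAGs with $h$ bypassed edges.*

1. *One can construct in polynomial time a transformation from $M$ to $M'$ that changes each differing mark once, changes one mark of each bypassed edge twice, and changes nothing else.*
2. *The endpoints of each bypassed edge are connected by a path of edges in $\Delta$.*
3. *$d\le\mathrm{dist}(M,M')\le d+2h\le\min(d^2,\ nd,\ 2e)$.*

The bound $2e$ is attained by a complete DAG and its reverse.

**Corollary 1** *A direct transformation exists if no common bi-directed edge has its endpoints connected by a path in $\Delta$, and in particular if one of the two MAGs is a DAG. It also exists if the MAGs have no unshielded colliders.*

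[Zhang and Spirtes, 2005] obtained direct transformations in two cases. In the first, every arrowhead of one MAG occurs in the other. In the second, every bi-directed edge of either MAG occurs throughout the equivalence class. Both are cases of Theorem 5 with $h=0$. In the first, the pooled graph is the directed part of one of the MAGs. In the second, part 1 of the theorem shows that no edge can be bypassed.

The example of Section 2 shows that the order $d^2$ cannot be improved.

**Theorem 6** *For $m\ge2$, the graphs $M_m$ and $M'_m$ are MAGs equivalent to the same DAG, with $n=4m+6$ and $d=12m$.*

1. *No third MAG in their equivalence class contains all their common edges. In particular, no edge in $\Delta$ is blanketed against either endpoint, in either graph.*
2. *$\mathrm{dist}(M_m,M'_m)\ge d+d^2/72$.*

Part 1 refutes the conjectures of Tian and of Zhang and Spirtes. It also shows that replacing several edges of $\Delta$ at once does not help, unless all of them are replaced.

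Theorem 5 gives a transformation at most $\min(n,d)$ times as long as the shortest. The last theorem shows that this ratio is nearly optimal in each parameter.

**Theorem 7** *Fix $0<\epsilon<1$. Given Markov equivalent MAGs $M$ and $M'$, it is NP-hard to distinguish between*

$$\mathrm{dist}(M,M')=d\qquad\text{and}\qquad \mathrm{dist}(M,M')>\max(n,d)^{1-\epsilon}\,d,$$

*even if they are equivalent to a DAG. Deciding whether a direct transformation exists is NP-complete.*

Theorems 6 and 7 remain true if an edge reversal is counted as a single step.

## 5 Conclusion

Unlike DAGs, equivalent MAGs cannot always be connected by changing only the edges on which they differ. The necessary detours can be kept within the connected components of those edges. They make the worst-case length of a shortest transformation $\Theta(d^2)$, and they make that length hard to approximate. We have not determined the leading constant, for which our bounds are $1/72$ and $1$.

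## Appendix

**Theorem 4** *Let $\mathbf S$ be a clique in a MAG $M$. Every $M_O$ is a MAG equivalent to $M$ if and only if $\mathbf S$ is screened. In that case there is a direct transformation from $M$ to each $M_O$.*

**Proof:**

**(only if)** Given $X,Y\in\mathbf S$, take a total order in which they are consecutive, and the order obtained by swapping them. The two resulting MAGs differ by one reversal. By Theorem 3, $X$ and $Y$ have the same parents and spouses outside $\mathbf S$.

**(if)** Let $O_1$ and $O_2=O_1\cup\{(X,Y)\}$ be distinct strict partial orders on $\mathbf S$, and suppose that one of $M_{O_1},M_{O_2}$ is a MAG. We check that in this MAG the edge between $X$ and $Y$ is blanketed against $X$.

1. Consider a directed path from $X$ to $Y$ with more than one edge. If it leaves $\mathbf S$, it returns from a node that is a parent of all of $\mathbf S$, which gives a directed cycle through $X$. If it stays in $\mathbf S$, transitivity gives $(X,Y)\in O_1$. Both are impossible.

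2. A parent of $X$ outside $\mathbf S$ is a parent of $Y$ because $\mathbf S$ is screened. A parent inside $\mathbf S$ is a parent of $Y$ because $O_2$ is transitive.

3. A spouse of $X$ outside $\mathbf S$ is a spouse of $Y$. A spouse $Z\neq Y$ inside $\mathbf S$ is adjacent to $Y$, and $Y\to Z$ would give $(X,Z)\in O_2$. Finally, suppose that $(U,Q_1,\ldots,Q_k,X,Y)$ is a discriminating path with $Q_k\leftrightarrow X$. A node that is a spouse of one member of $\mathbf S$ and a parent of another must lie in $\mathbf S$. Applying this in turn to $Q_k,\ldots,Q_1$ gives $Q_1\in\mathbf S$. Since $U$ is a parent or spouse of $Q_1$, it is adjacent to $Y$, a contradiction.

By Theorem 3, both $M_{O_1}$ and $M_{O_2}$ are then MAGs, and they are equivalent.

Any two nested strict partial orders are connected by such steps. Indeed, if they are distinct, the larger has a covering pair that is not in the smaller, and deleting a covering pair preserves transitivity. Let $O_0$ be the order that $M$ induces on $\mathbf S$. Passing from $O_0$ down to $O_0\cap O$ and then up to $O$ is a direct transformation. □

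In the next proof, the choice of a reversed edge is the one made for DAGs in [Chickering, 1995], applied here to districts.

**Lemma 1** *Let $N$ and $N'$ be Markov equivalent MAGs whose nodes are partitioned into blocks so that*

1. *$N$ and $N'$ agree on all edges between different blocks,*
2. *the nodes of each block have the same parents and the same spouses outside the block, and*
3. *no unshielded collider has all three nodes in one block.*

*Then there is a direct transformation from $N$ to $N'$, and it can be found in polynomial time.*

**Proof:** Suppose that $N$ and $N'$ differ inside a block $\mathbf K$. We will find a clique $\mathbf S\subseteq\mathbf K$ on which they differ and which is screened in one of them. By Theorem 4, we can change that graph directly so that it agrees with the other on $\mathbf S$. This preserves the hypotheses and lowers $d$ by the number of steps taken. Transformations are reversible, so induction on $d$ then proves the lemma.

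By condition 2, a clique that is screened in the subgraph induced by $\mathbf K$ is screened in the whole graph. From now on we work in the two subgraphs induced by $\mathbf K$.

*Every collider path has adjacent endpoints.* Otherwise let $(V_0,\ldots,V_k)$ be a shortest counterexample. Condition 3 gives $k\ge3$. For $1\le i\le k-2$, minimality shows that $V_i$ is adjacent to $V_k$. An arrowhead at $V_i$ on that edge would make $(V_0,\ldots,V_i,V_k)$ a shorter counterexample, so $V_i\to V_k$. By symmetry, $V_{k-1}\to V_0$. The path is therefore inducing, contrary to Theorem 1.

*Every district $\mathbf D$ is a screened clique.* By the preceding paragraph, $\mathbf D$ is a clique, and a node $U\notin\mathbf D$ with a child in $\mathbf D$ is adjacent to all of $\mathbf D$. Suppose that $U\to V\leftrightarrow V'$ with $V\in\mathbf D$. The edge between $U$ and $V'$ is not bi-directed, and $V'\to U$ would make $V'$ an ancestor of its spouse $V$. Hence $U\to V'$. It follows that $U$ is a parent of all of $\mathbf D$. There are no spouses outside $\mathbf D$.

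If $N$ and $N'$ differ on a district of either graph, we take that district as $\mathbf S$. Otherwise they have the same bi-directed edges and the same districts. Every differing edge then joins two districts and is *reversed*, that is, directed in opposite ways in the two graphs.

Fix a topological order of $N$. Among the reversed edges $X\to Y$ of $N$, choose $Y$ as early as possible, and then $X$ as late as possible. Let $\mathbf D_X$ and $\mathbf D_Y$ be the districts of $X$ and $Y$, and put $\mathbf S=\mathbf D_X\cup\mathbf D_Y$.

In $N$, the node $X$ is a parent of all of $\mathbf D_Y$. In $N'$, it is a parent of none of $\mathbf D_Y$, because it is not a parent of $Y$. So in $N'$ each node of $\mathbf D_Y$ is a parent of $X$, and hence of all of $\mathbf D_X$. Thus $\mathbf S$ is a clique. To see that it is screened in $N$, it remains to show that $X$ and $Y$ have the same parents $Z\notin\mathbf S$ in $N$.

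Suppose that $Z\to X$ in $N$. Since $X$ precedes $Y$, this edge is not reversed, and $N'$ contains $Z\to X\leftarrow Y$. By condition 3, $Z$ is adjacent to $Y$. The path $Z\to X\to Y$ in $N$ gives $Z\to Y$.

Conversely, suppose that $Z\to Y$ in $N$. By condition 3, $Z$ is adjacent to $X$, and their edge is directed. If it is $X\to Z$ in $N$, it is not reversed, since $Z$ precedes $Y$. Then $N'$ contains $Y\to X\to Z$, and so $Y\to Z$. Thus $Z\to Y$ is reversed, with $Z$ later than $X$, contrary to the choice of $X$. Hence $Z\to X$ in $N$.

All the choices above can be made in polynomial time. □

In Lemmas 2–4 we fix Markov equivalent MAGs $M$ and $M'$ and their relation $\preceq$. Lemma 2 is close to known facts about invariant arrowheads and possibly directed paths [Zhang, 2008]. We give a direct proof.

**Lemma 2** *Let $N$ be a MAG equivalent to $M$. Let $p=(X,\ldots,V,Y)$ be an unshielded triple or a discriminating path for $V$ in $N$. If $V$ is a collider on $p$, then $V\not\preceq Y$.*

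**Proof:** Let $\mathbf T$ be the union of $\{X,Y\}$ and all sets that m-separate $X$ and $Y$. There is at least one such set, and $\mathbf T$ is the same for all MAGs in the class.

Take any MAG in the class and any separating set $\mathbf Z$. By Theorem 1, no collider path inside $An(\{X,Y\}\cup\mathbf Z)$ connects $X$ and $Y$. By the same theorem, $An(\{X,Y\}\cup\mathbf Z)\setminus\{X,Y\}$ is then a separating set too. So $\mathbf T$ is closed under taking ancestors in every MAG of the class, and hence in the pooled graph.

If $V\preceq Y$, it follows that $V$ belongs to some separating set $\mathbf Z$. But then $p$ is a collider path inside $An(\{X,Y\}\cup\mathbf Z)$ in $N$, a contradiction. □

**Lemma 3** *Let $M^+$ be obtained from $M$ by replacing each edge $X\leftrightarrow Y$ with $X\prec Y$ by $X\to Y$. Then $M^+$ is a MAG equivalent to $M$, and a direct transformation from $M$ to $M^+$ can be found in polynomial time.*

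**Proof:** Suppose that some of the replacements have been made, giving a MAG $N\ne M^+$ equivalent to $M$. Every edge $U\to V$ of $N$ satisfies $U\preceq V$. Let $\pi(V)$ be the position of $V$ in a topological order of $N$. Among the edges $X\leftrightarrow Y$ of $N$ with $X\prec Y$, choose one that maximizes $\pi(Y)-\pi(X)$. We show that it is blanketed against $X$.

By Lemma 2, every parent or spouse $Z\ne Y$ of $X$ is adjacent to $Y$, and no discriminating path ends in $(Z,X,Y)$.

If $Z\to X$, then $Z\prec Y$, which excludes $Y\to Z$. Also $\pi(Z)<\pi(X)$, so our choice excludes $Z\leftrightarrow Y$. Hence $Z\to Y$.

If $Z\leftrightarrow X$ and $Y\to Z$, then $X\prec Z$ and $\pi(Z)>\pi(Y)$, contrary to our choice. So each spouse $Z\ne Y$ of $X$ is a parent or spouse of $Y$.

By Theorem 3 we may replace the chosen edge by $X\to Y$. We repeat this until we reach $M^+$. □

**Lemma 4** *Suppose that $X\leftrightarrow Y$ occurs in both $M$ and $M'$, and let $(V_0,\ldots,V_k)$ be a shortest directed path from $V_0=X$ to $V_k=Y$ in the pooled graph. Then all edges of this path lie in $\Delta$.*

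**Proof:** We have $k\ge2$. Call step $i$ *shared* if $V_i\to V_{i+1}$ occurs in both MAGs. If it is not shared, the mark at $V_i$ on this edge is a tail in one MAG and an arrowhead in the other. Theorem 2 therefore gives the following.

(∗) If step $i$ is not shared, and the edge between $V_i$ and a node $U\ne V_{i+1}$ has an arrowhead at $V_i$ in both MAGs, then $U$ is adjacent to $V_{i+1}$.

Suppose that step $i-1$ is shared and step $i$ is not. By (∗), $V_{i-1}$ is adjacent to $V_{i+1}$. In the MAG that contains both steps, their edge is $V_{i-1}\to V_{i+1}$, which shortens the path. So all steps after a shared step are shared.

We show by induction, for $0\le i\le k-2$, that $V_i$ is joined to $Y$ by an edge with an arrowhead at $V_i$ in both MAGs, and that step $i$ is not shared. The first assertion holds for $i=0$. It implies the second, since otherwise $V_i$ would be an ancestor of $Y$ in both MAGs. By (∗), $V_{i+1}$ is then adjacent to $Y$. If $i+1\le k-2$, minimality excludes $V_{i+1}\to Y$ in either MAG, which gives the first assertion for $i+1$.

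Finally, if step $k-1$ were shared, $V_{k-2}$ would be an ancestor of $Y$ in the MAG that contains step $k-2$. This contradicts the arrowhead at $V_{k-2}$. □

The proof of Theorem 5 has three stages, as does the proof in [Zhang and Spirtes, 2005]: remove arrowheads, rearrange, and add arrowheads. Their first stage orients every bi-directed edge that is not common to the whole class. Ours orients only those selected by $\prec$, and leaves the rest to Lemma 1.

**Theorem 5** *Let $M$ and $M'$ be Markov equivalent MAGs with $h$ bypassed edges.*

1. *One can construct in polynomial time a transformation from $M$ to $M'$ that changes each differing mark once, changes one mark of each bypassed edge twice, and changes nothing else.*
2. *The endpoints of each bypassed edge are connected by a path of edges in $\Delta$.*
3. *$d\le\mathrm{dist}(M,M')\le d+2h\le\min(d^2,\ nd,\ 2e)$.*

**Proof:**

1. Apply Lemma 3 to $M$ and to $M'$, obtaining $N=M^+$ and $N'=(M')^+$. Take as blocks the strongly connected components of the pooled graph. We verify the conditions of Lemma 1.

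   In both $N$ and $N'$, an edge between different blocks is $X\to Y$ if $X\prec Y$, and is bi-directed if its endpoints are incomparable under $\preceq$. So its type depends only on the two blocks, and condition 1 holds. Condition 3 follows from Lemma 2.

   For condition 2, let $U$ be outside a block $\mathbf K$ and be a parent or spouse of $V\in\mathbf K$. Let $V'\to V$ be an edge of the pooled graph with $V'\in\mathbf K$. Then $(U,V,V')$ is a collider in $N$ or in $N'$, and $V\preceq V'$. By Lemma 2, $U$ is adjacent to $V'$, and this edge has the same type as the edge between $U$ and $V$. Condition 2 follows because $\mathbf K$ is strongly connected.

   Now concatenate the direct transformations from $M$ to $N$, from $N$ to $N'$, and from $N'$ to $M'$. An edge inside a block changes only in the middle stage, once for each differing mark. An edge with incomparable endpoints never changes. An edge with $X\prec Y$ is $X\to Y$ or $X\leftrightarrow Y$ in each of $M$ and $M'$, and its mark at $X$ changes once for each of the two graphs in which it is bi-directed. This is the required transformation.

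2. This is Lemma 4.

3. The first two inequalities are now clear. No edge changes more than twice, so $d+2h\le2e$.

   Let the connected components of the graph formed by $\Delta$ have $n_i$ nodes and $\delta_i$ edges. Then $n_i-1\le\delta_i$ and $\sum_i\delta_i\le d$. By part 2, every edge that changes has both endpoints in one component. Hence
   $$d+2h\le\sum_i n_i(n_i-1)\le nd.$$
   Bypassed edges are not in $\Delta$, so
   $$h\le\sum_i\left[\binom{n_i}{2}-(n_i-1)\right]=\sum_i\binom{n_i-1}{2}\le\binom d2.$$
   This gives $d+2h\le d^2$. □

For Corollary 1, the first statement follows from parts 1 and 2. The second is Lemma 1 with a single block.

We turn to the lower bounds. The following test for equivalence is in the spirit of the ordered local Markov property of [Richardson, 2003].

**Lemma 5** *Let $G$ be a DAG with a fixed topological order, and let $N$ be an ancestral graph obtained by making some edges of $G$ bi-directed. Let $\mathbf D(V)$ be the district of $V$ in the subgraph of $N$ induced by $V$ and the nodes before it. Suppose that each node $V$ is adjacent to every other node of $\mathbf D(V)\cup Pa(\mathbf D(V))$, with parents taken in $N$. Then $N$ is a MAG equivalent to $G$.*

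**Proof:** If the latest node of a collider path in $N$ is an endpoint $V$, then the internal nodes lie in $\mathbf D(V)$, and the other endpoint lies in $\mathbf D(V)\cup Pa(\mathbf D(V))$. So on a collider path with non-adjacent endpoints, the latest node is internal.

On an inducing path the latest node is an endpoint. Hence $N$ is a MAG by Theorem 1.

Every collider of $G$ is a collider of $N$. Conversely, let $V$ be a collider in $N$ on an unshielded triple or on a discriminating path for $V$. The latest node of this path is internal. It must be $V$, because any other internal node is a parent of an endpoint. So $V$ is also a collider on this path in $G$, and Theorem 2 applies. □

Both lower bounds come from one construction, which encodes the following kind of constraint system.

**Definition 7 (switch system)** *A* switch system *consists of switches, gates and conflicts.*

- *Each* switch *has two* main ports.
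- *A* gate *is a triple $(X,Y,Z)$. Here $X$ is a main port of a switch $s$, $Y$ is a main port of another switch $t$, and $Z$ is an additional, third port of $s$. We call $s$ the* first *and $t$ the* second *switch of the gate, and write $\bar X$ and $\bar Y$ for their other main ports. A switch takes part in at most one gate.*
- *A* unit *is the pair of switches of a gate, or a switch that is in no gate. A* conflict *is a pair of ports from different units.*

*A set $\Lambda$ of ports is* valid *if it contains a main port of each switch, does not contain both ports of any conflict, and contains $Z$ whenever it contains $X$ and $Y$ for a gate $(X,Y,Z)$. A* route *is a sequence of valid sets in which consecutive sets differ in at most one port.*

Given a switch system and $m\ge2$, build a DAG $G$ in six layers.

1. Each switch $s$ has a set $\mathbf A_s$ of $m$ *sources*, which have no parents.
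2. Each main port of a switch $s$ is a node with parents $\mathbf A_s$.
3. Each gate $(X,Y,Z)$ has a node $W$ with parents $X$ and $Y$.
4. The port $Z$ of a gate with first switch $s$ is a node with parents $\mathbf A_s\cup\{X,\bar X,Y,W\}$.
5. Each conflict has a node whose parents are its two ports.
6. Each switch $s$ has a set $\mathbf C_s$ of $m$ *anchors*. The parents of an anchor are the earlier anchors of its unit and all nodes of layers 1–5, with one exception. The anchors of the second switch of a gate $(X,Y,Z)$ are not adjacent to $Z$ or to the children of $Z$ in layer 5.

The nodes are ordered layer by layer. In each gate, the anchors of the second switch come before those of the first.

The anchors will be spouses of the sources, and so will force arrowheads at descendants of the sources. Fixed bi-directed edges play a similar role in the reduction of [Wang and Zhou, 2026].

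A *level function* $\lambda$ maps ports to $\{0,1,2,3\}$, subject to three conditions.

(L1) Each switch has a main port of level 3.

(L2) Each conflict has a port of level 0.

(L3) For each gate, if $\lambda(X)>0$ and $\lambda(Y)>0$, then $\lambda(Z)=3$.

Let $G_\lambda$ be obtained from $G$ by making exactly the following edges bi-directed.

(a) The edges between $\mathbf A_s$ and each port $P$ of $s$ with $\lambda(P)\le2$.

(b) In each gate, the edge between $\bar X$ and $Z$, and, if $\lambda(Y)=0$, the edges between $\{X,W\}$ and $Z$.

(c) The edges between $\mathbf A_s$ and $\mathbf C_s$, and all edges between anchors.

(d) For each port $P$ of $s$ with $\lambda(P)\ge2$, the edges that join $\mathbf C_s$ to $P$ and to the children of $P$ in layers 3 and 5.

The edges in (d) exist in $G$ because conflicts join different units.

**Lemma 6** *For every level function $\lambda$, the graph $G_\lambda$ is a MAG equivalent to $G$.*

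**Proof:** We first show that $G_\lambda$ is ancestral. Its directed edges follow the order. So it suffices to show, for each edge $U\leftrightarrow V$ with $U$ earlier, that $U$ is not an ancestor of $V$. The node $V$ lies in layer 2, 4 or 6.

*Layer 2.* The parents of $V$ are sources, so no directed path to $V$ has more than one edge.

*Layer 4.* Here $V=Z$ for a gate with first switch $s$. The node $\bar X$ has no child in the first four layers of $G_\lambda$, so it is not an ancestor of $Z$. If $\lambda(Y)=0$, the only descendants of $X$ or $W$ in those layers are $X$ and $W$. This settles $U\in\{\bar X,X,W\}$. If $U\in\mathbf A_s$, then $\lambda(Z)\le2$, and a directed path from $U$ to $Z$ must begin with $U\to X$. Then $\lambda(X)=3$, so $\lambda(Y)=0$ by (L3), and $X$ is not an ancestor of $Z$.

*Layer 6.* Let $V$ be an anchor of a switch $\sigma$. Anchors have no children in $G_\lambda$. So we may assume that $U$ lies in the set $\mathbf B$ of spouses of $V$ in layers 1–5. A directed path from $U$ to $V$ must leave $\mathbf B$ before its last edge. It does so by an edge $U'\to U''$, where $U'\in\mathbf B$ and $U''\notin\mathbf B$ is not an anchor. By (a) and (d), this is possible only if $\sigma$ is in a gate, $U''=Z$, and $U'\in\{X,Y,W\}$.

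If $\sigma$ is the first switch, then $U'\in\{X,W\}$. Since $U'\in\mathbf B$, we have $\lambda(X)\ge2$. Since $U'\to Z$, we have $\lambda(Y)>0$. Then (L3) and (d) give $Z\in\mathbf B$, a contradiction. If $\sigma$ is the second switch, then $Z$ is not an ancestor of $V$, because neither $Z$ nor its children in layer 5 are adjacent to $V$.

Next we check the adjacency condition of Lemma 5. It is trivial when $\mathbf D(V)=\{V\}$, which covers layers 1, 3 and 5.

*Layer 2.* If a main port $V$ of $s$ has an earlier spouse, then the other main port has level 3 by (L1). So $\mathbf D(V)=\mathbf A_s\cup\{V\}$, and this set has no parents.

*Layer 4.* We have $\mathbf D(Z)\subseteq\mathbf A_s\cup\{X,\bar X,W,Z\}$. The only parent of the latter set outside it is $Y$. The node $Z$ is adjacent to all the other nodes named here.

*Layer 6.* Assign to each unit its sources, ports and anchors, its node $W$ if it has one, and the children in layer 5 of its ports of level at least 2. By (L2) these sets are disjoint, and each bi-directed edge lies within one of them. Anchors are not parents, so $\mathbf D(V)\cup Pa(\mathbf D(V))$ contains no anchor of another unit.

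This proves the condition unless $V\in\mathbf C_t$ for the second switch $t$ of a gate. In that case we must also exclude $Z$ and its children in layer 5. Consider the set formed by $\mathbf A_t$, $\mathbf C_t$, the ports of $t$, and the children in layers 3 and 5 of those ports of $t$ that have level at least 2. If it contains $W$, then $\lambda(Y)\ge2$, so $W$ is not a spouse of $Z$. Hence the only spouses of this set outside it are anchors of the first switch, which come after $V$. The set therefore contains $\mathbf D(V)$. Neither $Z$ nor a child of $Z$ in layer 5 is a member or a parent of this set, because conflicts join different units. □

**Lemma 7** *Let $N$ be a MAG equivalent to $G$. For each switch $s$, let $A_s\in\mathbf A_s$ and $C_s\in\mathbf C_s$ satisfy $A_s\leftrightarrow C_s$ in $N$. Let $\Lambda(N)$ be the set of ports $P$ with $A_s\to P$ in $N$, where $s$ is the switch of $P$. Then $\Lambda(N)$ is valid.*

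**Proof:** By Theorem 2, each unshielded triple has the same collider status in $N$ as in $G$.

Let $P$ be a port of $s$. Since $m\ge2$ and sources are pairwise non-adjacent, all edges between $\mathbf A_s$ and $P$ have an arrowhead at $P$ in $N$. Let $U$ be a child of $P$ in layer 3 or 5 of $G$. The triple $(A_s,P,U)$ is an unshielded non-collider, so $P\to U$ in $N$. If $P\in\Lambda(N)$, then $A_s$ is an ancestor of $U$, which excludes $U\to C_s$. Thus:

(†) If $P\in\Lambda(N)$, the edge between $U$ and $C_s$ has an arrowhead at $U$.

The two main ports of $s$ form an unshielded non-collider at $A_s$. So one of them is in $\Lambda(N)$.

Suppose that both ports of a conflict are in $\Lambda(N)$. By (†), the node of this conflict is a collider between two anchors of different units. These anchors are not adjacent, and the triple is a non-collider in $G$, a contradiction.

Finally, suppose that $X,Y\in\Lambda(N)$ for a gate with first switch $s$ and second switch $t$. By (†), the edge between $C_t$ and $W$ has an arrowhead at $W$. The triple $(C_t,W,Z)$ is an unshielded non-collider, so $W\to Z$. The path $A_s\to X\to W\to Z$ then gives $A_s\to Z$. □

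For a valid set $\Lambda$, let $M(\Lambda)=G_\lambda$, where $\lambda$ is 3 on $\Lambda$ and 0 elsewhere.

**Lemma 8** *Let $\Lambda$ and $\Lambda'$ be valid sets, and let $M=M(\Lambda)$ and $M'=M(\Lambda')$.*

1. *If some route from $\Lambda$ to $\Lambda'$ changes each port at most once, then $\mathrm{dist}(M,M')=d$.*
2. *If there is no route from $\Lambda$ to $\Lambda'$, then $\mathrm{dist}(M,M')\ge d+2m^2$.*

**Proof:**

1. When the route adds a port $P$ to a set $\Gamma$, raise the level of $P$ through $0,1,2,3$. When it removes a port, do the reverse.

   The intermediate functions are level functions. Condition (L1) follows from the validity of $\Gamma$, and (L2) from that of $\Gamma\cup\{P\}$. For (L3), if $X$ and $Y$ have positive level, then $Z\in\Gamma\cup\{P\}$. Moreover $Z\ne P$, since otherwise $\Gamma$ would contain $X$ and $Y$ but not $Z$.

   Raising a level from 0 to 1, or from 2 to 3, can only remove arrowheads. Raising it from 1 to 2 can only add them. So consecutive graphs are equivalent by Lemma 6 and have no bypassed edge, and Theorem 5 connects them directly. By (a)–(d), the type of each edge is either constant or determined by comparing the level of one port with a fixed threshold. Each level moves monotonically, so each mark changes at most once in the whole sequence.

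2. Take any transformation from $M$ to $M'$. Suppose that each switch $s$ has an edge $A_s\leftrightarrow C_s$ that never changes. Apply Lemma 7, with these choices, to each graph of the transformation. One step changes one edge, and so changes $\Lambda(N)$ in at most one port. We obtain a route from $\Lambda$ to $\Lambda'$, a contradiction.

   Hence, for some switch $s$, all $m^2$ edges between $\mathbf A_s$ and $\mathbf C_s$ change. They are common to $M$ and $M'$, so each changes at least twice. Each edge in $\Delta$ changes at least once, and $|\Delta|=d$ because both graphs contain all arrowheads of $G$. □

Part 2 uses only that a step changes one edge. Since $|\Delta|=d$, both parts also hold when reversals count as single steps.

**Theorem 6** *For $m\ge2$, the graphs $M_m$ and $M'_m$ are MAGs equivalent to the same DAG, with $n=4m+6$ and $d=12m$.*

1. *No third MAG in their equivalence class contains all their common edges. In particular, no edge in $\Delta$ is blanketed against either endpoint, in either graph.*
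2. *$\mathrm{dist}(M_m,M'_m)\ge d+d^2/72$.*

**Proof:** Take two switches with main ports $P,\bar P$ and $Q,\bar Q$, no gates, and the conflicts $\{P,Q\}$ and $\{\bar P,\bar Q\}$. Name the sets of sources $\mathbf A,\mathbf A'$, the sets of anchors $\mathbf C,\mathbf C'$, and the conflict nodes $B,\bar B$. The only valid sets are $\{P,\bar Q\}$ and $\{\bar P,Q\}$, and their graphs are $M_m$ and $M'_m$. Lemma 6 gives the equivalence. No route joins the two sets, so Lemma 8 gives part 2, as $2m^2=d^2/72$.

For part 1, let $N$ be an equivalent MAG that contains the common edges. Lemma 7 applies to every choice of sources and anchors. Changing the chosen source of one switch does not affect which ports of the other switch lie in $\Lambda(N)$, and those ports determine the valid set. So all choices give the same set. By symmetry, assume that it is $\{P,\bar Q\}$. The ports have arrowheads from their sources, so $N$ agrees with $M_m$ on the first two rows of Table 1.

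Each anchor is an unshielded collider between $P$ and $\bar P$, between $Q$ and $\bar Q$, and between $B$ and $\bar B$. So all edges in the last two rows have an arrowhead at the anchor. The nodes $P$ and $B$ are descendants of $\mathbf A$, and $\mathbf A\leftrightarrow\mathbf C$, so $\{P,B\}\leftrightarrow\mathbf C$. Likewise $\{\bar Q,\bar B\}\leftrightarrow\mathbf C'$.

Both $B$ and $\bar B$ are unshielded non-colliders between $\mathbf C$ and $\mathbf C'$. Hence $B\to\mathbf C'$ and $\bar B\to\mathbf C$. With $Q\to B$ and $\bar P\to\bar B$, this gives $Q\to\mathbf C'$ and $\bar P\to\mathbf C$. Thus $N=M_m$.

A blanketed edge in $\Delta$ would give a third such MAG by Theorem 3. □

The last proof passes through sequences of satisfying assignments that change one variable at a time, a setting studied in [Gopalan *et al.*, 2009, Mouawad *et al.*, 2017]. We prove the particular gap that we need.

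**Theorem 7** *Fix $0<\epsilon<1$. Given Markov equivalent MAGs $M$ and $M'$, it is NP-hard to distinguish between $\mathrm{dist}(M,M')=d$ and $\mathrm{dist}(M,M')>\max(n,d)^{1-\epsilon}d$, even if they are equivalent to a DAG. Deciding whether a direct transformation exists is NP-complete.*

**Proof:** Let $\varphi$ be an instance of 3-SAT. Introduce a variable $g$. For the $j$th clause of $\varphi$, introduce a variable $u_j$, and variables $v_{j1},v_{j2},v_{j3}$ that stand for its three literal occurrences. Let $\Phi$ have the clauses

$$(v_{j1}\vee v_{j2}\vee\neg u_j),\qquad(u_j\vee v_{j3}\vee\neg g),\qquad(\neg v\vee\neg v'\vee g),$$

for every $j$ and every pair $v,v'$ that stand for complementary literals. Each clause has three distinct variables. The all-false assignment $\mathbf 0$ and the all-true assignment $\mathbf 1$ both satisfy $\Phi$.

*The switch system.* Each variable $v$ of $\Phi$ has a switch with main ports $[v]$ and $[\neg v]$. Each clause $(\ell_1\vee\ell_2\vee\ell_3)$ has two switches of its own, joined by a gate $(X,Y,Z)$. Its *outputs* are $R_1=\bar X$, $R_2=\bar Y$ and $R_3=Z$, and it has the conflicts $\{R_i,[\neg\ell_i]\}$ for $i=1,2,3$. Every valid set contains an output of each clause: if it omits $\bar X$ and $\bar Y$, then it contains $X$, $Y$ and hence $Z$.

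For an assignment $\alpha$ that satisfies $\Phi$, define $\Lambda_\alpha$ as follows. It contains $[\ell]$ exactly when $\ell$ is true. In each clause it contains $R_i$ exactly when $\ell_i$ is true, $X$ exactly when $\ell_1$ is false, and $Y$ exactly when $\ell_2$ is false. This set is valid. Put $M=M(\Lambda_{\mathbf 0})$ and $M'=M(\Lambda_{\mathbf 1})$. By Lemma 6, both are equivalent to the DAG $G$.

*Suppose that $\varphi$ is satisfiable.* Fix a satisfying assignment of $\varphi$. Starting from $\mathbf 0$, make the variables of $\Phi$ true one at a time, in this order:

1. the $v_{ji}$ whose literals are true;
2. the $u_j$ for which $v_{j1}$ or $v_{j2}$ is now true;
3. the variable $g$;
4. the remaining $v_{ji}$;
5. the remaining $u_j$.

Every assignment on the way satisfies $\Phi$. Consider one step, from $\alpha$ to $\alpha'$, in which the literal $\ell$ becomes false. We pass from $\Lambda_\alpha$ to $\Lambda_{\alpha'}$ in three stages.

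First, treat each clause with $\ell_i=\ell$. If $i=1$, add $X$ and then remove $\bar X$. If $i=2$, add $Y$ and then remove $\bar Y$. If $i=3$, remove $Z$. Second, add $[\neg\ell]$ and then remove $[\ell]$. Third, treat each clause with $\ell_i=\neg\ell$: add $R_i$, and then remove $X$ if $i=1$, or $Y$ if $i=2$.

Each switch keeps a main port throughout. The ports $X$ and $Y$ are in no conflict, and every other port is added only after those in conflict with it have been removed. At each moment, the ports $X,Y,Z$ of any one gate are present exactly as in $\Lambda_\alpha$ or exactly as in $\Lambda_{\alpha'}$. So all these sets are valid. Each port is controlled by one variable, and so changes once on the whole route. Lemma 8 gives $\mathrm{dist}(M,M')=d$.

*Suppose that there is a route from $\Lambda_{\mathbf 0}$ to $\Lambda_{\mathbf 1}$.* It starts with $[\neg g]$ but not $[g]$, ends with $[g]$ but not $[\neg g]$, and never omits both. So some set $\Lambda$ on it contains both. Call a variable $v$ true when $[v]\in\Lambda$.

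Each clause of $\Phi$ has an output $R_i\in\Lambda$, and then $[\neg\ell_i]\notin\Lambda$. Hence $\ell_i$ is true, and it is neither $g$ nor $\neg g$. It follows that for each $j$ some $v_{ji}$ is true, and that no two true variables stand for complementary literals. So $\varphi$ is satisfiable. Thus, if $\varphi$ is unsatisfiable, Lemma 8 gives $\mathrm{dist}(M,M')\ge d+2m^2$.

*The gap.* Let $r$ be the number of nodes in layers 2–5 plus twice the number of switches. It is polynomial in the size of $\varphi$ and does not depend on $m$. We have $n\le rm$. Every edge in $\Delta$ has an endpoint in layers 2–5, so $d=|\Delta|\le rn\le r^2m$. Take $m=r^{\lceil4/\epsilon\rceil}$. The construction then takes polynomial time, and

$$\max(n,d)^{1-\epsilon}\,d\ \le\ r^4m^{2-\epsilon}\ \le\ m^2\ <\ d+2m^2 .$$

This proves the first statement, and with it the NP-hardness in the second. A direct transformation has $d\le2e$ steps, and the conditions of Definition 3 can be tested in polynomial time [Tian, 2005]. So the second problem is in NP. □

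## References

[Chickering, 1995] D.M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*, pages 87–98, 1995.

[Gopalan *et al.*, 2009] P. Gopalan, P.G. Kolaitis, E. Maneva, and C.H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing*, 38(6):2330–2355, 2009.

[Mouawad *et al.*, 2017] A.E. Mouawad, N. Nishimura, V. Pathak, and V. Raman. Shortest reconfiguration paths in the solution space of Boolean formulas. *SIAM Journal on Discrete Mathematics*, 31(3):2185–2200, 2017.

[Richardson, 2003] T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30(1):145–157, 2003.

[Richardson and Spirtes, 2002] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

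[Spirtes and Richardson, 1996] P. Spirtes and T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *Proceedings of the 6th International Workshop on Artificial Intelligence and Statistics*, 1996.

[Tian, 2005] J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. In *Proceedings of UAI*, pages 591–598, 2005. arXiv:1207.1428.

[Wang and Zhou, 2026] T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

[Wienöbst *et al.*, 2023] M. Wienöbst, M. Luttermann, M. Bannach, and M. Liśkiewicz. Efficient enumeration of Markov equivalent DAGs. In *Proceedings of AAAI*, 2023. arXiv:2301.12212.

[Zhang, 2008] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896, 2008.

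[Zhang and Spirtes, 2005] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *Proceedings of UAI*, 2005. arXiv:1207.1419.
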